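# On the Minimal Width of Two-Layer Kolmogorov-Arnold Networks with a Frozen Outer Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Eshtehardian et al. (2026) study two-layer Kolmogorov-Arnold Networks (KANs) whose outer coefficients are frozen random signs scaled by $1/\sqrt m$. Their convergence guarantee asks for width $m=\tilde O(d^2g^6n^2/\lambda_0^2)$, with $n$ samples, input dimension $d$, $g$ basis functions and smallest tangent kernel eigenvalue $\lambda_0$. We bound the width at which a zero-loss solution *exists*, so our lower bounds hold for every training algorithm.

For a fixed spline or Gaussian basis and fixed $d$, random labels on **any** $n$ inputs require width $\Omega(n^{1+1/d}/\log n)$, and $\Omega(n^2)$ if the inputs are collinear. For nondegenerate bases of this kind and inputs in a cube, the first bound is tight up to logarithms on grids and uniformly random inputs, and $O(n^2)$ suffices for all distinct inputs.

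When the basis is also chosen adversarially, with $g\ge2$ and initialization variance at least $1/(dg)$, width $\Omega(d^2g^3n^2/\lambda_0^2)$ is necessary for small $\lambda_0$. For unit variance, fixed $g\ge2$ and $d$ a large multiple of $\log n$, the worst-case width subject to $\lambda_0\ge\lambda$ is $\min\{n^2/\lambda^2,\ n/\lambda^{5/2}\}$ for all $\lambda\le1$, up to powers of $\log n$.

## 1 Introduction

Kolmogorov-Arnold Networks (Liu et al., 2025) compose learnable univariate functions, each expanded in a basis such as B-splines or Gaussian radial basis functions (RBFs) (Li, 2024). Like other neural networks, they are easiest to analyze when they are wide. This raises the question of how much of the width in a convergence theorem is really needed.

Tangent kernel arguments (Jacot et al., 2018; Du et al., 2019) give polynomial width bounds for two-layer networks, later reduced by Oymak & Soltanolkotabi (2020) and Munteanu et al. (2022). For KANs, Gao & Tan (2025) proved convergence with both layers trained and left the sharpness of their bound open. Wang et al. (2026) obtained polylogarithmic width for the logistic loss under a margin condition. Eshtehardian et al. (2026) froze the outer layer and gave a bound quadratic in $n/\lambda_0$ for the squared loss.

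Less is known in the other direction. Bounds that count parameters (Montanari & Zhong, 2022) stop at order $n$. So does the $\Omega(\sqrt n)$ total-weight bound of Bubeck et al. (2020), when translated to neurons of size $1/\sqrt m$. The lower bounds of Ji & Telgarsky (2020) concern the linearized network, and that of Wang et al. (2026) concerns private training. None of these excludes linear width for KANs with first-layer training.

We show that linear width is not enough. Our contributions are as follows:

- For every fixed standard basis and dimension, random labels need width $\Omega(n^{1+1/d}/\log n)$ on every input set, and $\Omega(n^2)$ on collinear inputs.
- Under a nondegeneracy condition on the basis, both exponents are attained, with exact interpolation.
- For worst-case bases, non-vanishing initialization and small $\lambda_0$, the factor $d^2n^2/\lambda_0^2$ is necessary for any algorithm.
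- In the same setting with larger $\lambda_0$ and $d\gtrsim\log n$, the threshold is instead proportional to $n/\lambda_0^{5/2}$, up to logarithms.

Our first lower bound adapts the matching method of discrepancy theory (Matoušek et al., 1993). The exponent $\frac12+\frac1{2d}$ behind it also governs approximation and entropy for sigmoidal ridge networks of bounded total weight (Makovoz, 1996; Siegel & Xu, 2024). These are the closest earlier results we know. Here the inputs are arbitrary, the neurons are not ridge functions, and the outer coefficients cannot be adjusted.

## 2 Preliminaries and Setup

### 2.1 The Two-Layer KAN Architecture

A basis is a map $\phi=(\phi_1,\dots,\phi_g):\mathbb R\to\mathbb R^g$. For $x\in\mathbb R^d$, let $\Phi(x)\in\mathbb R^{dg}$ list the values of all basis functions at all coordinates of $x$. The network is

$$f(x)=\frac1{\sqrt m}\sum_{p=1}^m\sum_{l=1}^g\beta_{pl}\,\phi_l\big(\langle\alpha_p,\Phi(x)\rangle\big),\qquad \alpha_p\in\mathbb R^{dg}.$$

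### 2.2 Training Setup and Problem Formulation

As in Eshtehardian et al. (2026), the $\beta_{pl}$ are independent uniform signs and stay fixed. The $\alpha_p$ start from $\mathcal N(0,\sigma^2I)$. Given $n\ge2$ inputs $x_q$ and labels $y\in[-1,1]^n$, write $\Phi_q=\Phi(x_q)$, $u_q=f(x_q)$ and $\mathcal L=\frac12\|y-u\|^2$.

The **memorization width** $m_*$ of a basis and an input set is the least integer with the following property. For each $m\ge m_*$, with probability at least $0.9$ over $\beta$, every $y\in[-1,1]^n$ satisfies $u=y$ for some $\alpha$. The size of $\alpha$ is unrestricted.

### 2.3 Classes of Basis Functions

All our bases are $C^2$, with $\phi,\phi',\phi''$ bounded. We use three further conditions.

1. **Normalized:** $|\phi_l|,|\phi_l'|,|\phi_l''|\le1$ and $\phi_l(0)=0$. These are the bounds assumed by Eshtehardian et al. (2026).
2. **Tame:** each $\phi_l$ is definable in the real field with exponentiation. This covers functions given on finitely many intervals by formulas in arithmetic operations, $\exp$ and $\log$. Examples are cubic B-splines, Gaussian RBFs and polynomials in $\tanh$.
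3. **Separating on a compact interval $I$:** the span of the basis contains functions $A,B$ with $A>0$ and $(B/A)'>0$ on $I$. Two Gaussians with equal bandwidth and different centers suffice. So do splines that reproduce $1$ and $x$ on $I$.

The letters $c,C$ denote positive constants that may change between lines.

## 3 The KAN Tangent Kernel

For $v\in\mathbb R^n$, define

$$F_v(a)=\sum_qv_q\,\phi(\langle a,\Phi_q\rangle)\in\mathbb R^g,\qquad M(v)=\sup_a\|F_v(a)-F_v(0)\|.$$

The infinite-width kernel $H^\infty$ is the expected tangent kernel at initialization. It satisfies

$$v^\top H^\infty v=\sum_l\mathbb E_{a\sim\mathcal N(0,\sigma^2I)}\|\nabla F_{v,l}(a)\|^2. \tag{1}$$

Thus $\lambda_0=\lambda_{\min}(H^\infty)$ measures the *slope* of $F_v$. We will see that $m_*$ is governed by its *amplitude* $M(v)$.

The kernel depends on $\sigma$, which affects how the known bound should be read.

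**Proposition 3.1.** *For a normalized basis and $n>dg$, we have $\lambda_0\le nd^2g^3\sigma^2$.*

Theorem 4.2 of Eshtehardian et al. (2026) requires $\sigma^2\lesssim1/(mng^3d)$ and $m\gtrsim d^2g^6n^2/\lambda_0^2$. If $n>dg$, these conditions and Proposition 3.1 force $\lambda_0\gtrsim dg^6n^2$, whereas always $\lambda_0\le dg^2$. For large $n$, that theorem therefore applies only when $n\le dg$. A standard argument (Oymak & Soltanolkotabi, 2020) removes the condition on $\sigma$ and gives the benchmark we use.

**Proposition 3.2** (Benchmark). *Take a normalized basis and any $\sigma$ with $\lambda_0>0$. If $m\ge Cd^2g^5n^2/\lambda_0^2$ for an absolute constant $C$, and the step size is $\eta\le1/(ndg^3)$, then with probability at least $0.9$ gradient descent on $\alpha$ satisfies $\mathcal L(t+1)\le(1-\eta\lambda_0/2)\mathcal L(t)$ for all $t$.*

Both propositions are proved in Appendix A.

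## 4 Theoretical Analysis

### 4.1 Standard Bases

The results here do not involve $\sigma$ or $\lambda_0$. In Theorems 4.1 and 4.2, constants may depend on the basis, $d$ and $I$.

**Theorem 4.1** (Superlinear Width Is Necessary). *Fix a tame basis and $d$. Let $n\ge C$, let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, and let $y$ be uniform on $\{\pm1\}^n$. With probability at least $1-1/n$, every network with*

$$m\le c\,n^{1+1/d}/\log n$$

*has $\mathcal L\ge n/24$, for all $\alpha$ and all $\beta\in[-1,1]^{m\times g}$. If the inputs lie on a line, in particular if $d=1$, this holds for all $m\le cn^2$.*

**Theorem 4.2** (Matching Upper Bounds). *Fix $d$ and a tame basis that is separating on $I$. Let the inputs be distinct points of $I^d$.*

*(a) $m_*\le Cn^2$.*

*(b) If the inputs are $c_0n^{-1/d}$-separated, then $m_*\le Cn^{1+1/d}\sqrt{\log n}$. The same holds with probability at least $0.9$ for i.i.d. inputs with a bounded density. Here $C$ also depends on $c_0$ or on the density bound.*

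For such bases, the worst-case memorization width is therefore $\Theta(n^2)$, and the best-case width is $\tilde\Theta(n^{1+1/d})$.

**Proof Sketch.** A tame outer function has bounded variation, so a neuron is a bounded mixture of indicators of the sets $\{x:\langle a,\Phi(x)\rangle>\theta\}$. The inputs can be paired so that each such set splits only $O(n^{1-1/d})$ pairs. The exponent involves $d$, even though the features have dimension $dg$. The label differences within pairs then form a vector with which no neuron correlates well (Appendix B). For the upper bounds we estimate $M$ from below (Appendix D) and apply the following lemma, proved in Appendix C.

**Lemma 4.3** (From Amplitude to Interpolation). *If $\|v\|_1\le W\,M(v)$ for all $v$, then, for an absolute constant $C$,*

$$m_*\le C\big((1+\|\phi(0)\|^2)W^2+n\sqrt g+g\big).$$

### 4.2 Dependence on the Smallest Eigenvalue

Guarantees such as Proposition 3.2 hold uniformly over normalized bases. We now ask for the best uniform bound of this kind. All constants in this subsection are absolute. Put

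$$N_\lambda=\frac{\sigma\,d\,g^{3/2}}{\sqrt\lambda}.$$

**Theorem 4.4** (Lower Bound for Every Algorithm). *Let $g\ge2$, $\sigma^2\ge1/(dg)$, $n\ge C$ and $0<\lambda\le c\,dg^2$. Define $m_0$ in two cases:*

*(a) if $N_\lambda\ge Cn$, let $m_0=c\,\dfrac{d^2g^3n^2}{\lambda^2}$;*

*(b) if $C\sqrt{\log n}\le N_\lambda<Cn$ and $d\ge C\log n$, let $m_0=c\,\dfrac{d^2g^3\,nN_\lambda}{\lambda^2\log^2n}$.*

*In either case there are a normalized basis, $n$ inputs in $[0,1]^d$ with $\lambda_0\ge\lambda$, and labels in $\{\pm1\}$, such that the following holds. For each $m\le m_0$, with probability at least $0.9$ over $\beta$, we have $\inf_\alpha\mathcal L\ge n/512$.*

**Theorem 4.5** (Matching Upper Bound). *Let $\sigma^2\ge1/(dg)$. For every normalized basis and all inputs with $\lambda_0\ge\lambda>0$,*

$$m_*\le C\left(\frac{d^2g^3\,n}{\lambda^2}\min\{n,\ N_\lambda+\log n\}+n\sqrt g+g\right).$$

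The first term matches Theorem 4.4 in all five parameters, up to a constant in case (a) and up to logarithms in case (b). For fixed $g$, it absorbs the other two terms.

**Proof Sketch.** KAN features need not have equal norms, so many can lie on one ray. We place $N$ of them in geometric progression and use an outer function that oscillates in $\log|z|$. Moving along the ray then translates the oscillation, and very different frequencies act alike on the samples. We supply the kernel mass for alternating labels through a frequency $\sqrt N$ times higher than usual. This keeps the slope of $F_v$ and divides its amplitude by $\sqrt N$ (Appendix E).

Conversely, $\lambda_0\ge\lambda$ allows only $O(N_\lambda)$ features near any line, and high frequencies on different lines are nearly orthogonal. This limits the same effect on every dataset (Appendix F).

**Remark 1** (The Exponent $5/2$). *The factor $N_\lambda\propto\lambda^{-1/2}$ counts the samples that fit on one ray. The quadratic bound is attained when the whole dataset fits there.*

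## 5 Comparison and Discussion

Table 1: Width bounds for first-layer training, under the hypotheses of the cited statements.

| Setting | Necessary | Sufficient |
|---|---|---|
| Gradient descent, vanishing $\sigma$ (Eshtehardian et al., 2026) | not addressed | $\tilde O(d^2g^6n^2/\lambda_0^2)$ |
| Standard basis, worst inputs (Theorems 4.1, 4.2) | $n^2$ | $n^2$ |
| Standard basis, grid or random inputs (same) | $n^{1+1/d}/\log n$ | $n^{1+1/d}\sqrt{\log n}$ |
| Worst basis, fixed $g$, case (a) (Theorems 4.4, 4.5) | $d^2n^2/\lambda^2$ | $d^2n^2/\lambda^2$ |
| Worst basis, fixed $g$, case (b) (same) | $\tilde\Omega(\sigma d^3n/\lambda^{5/2})$ | $\tilde O(\sigma d^3n/\lambda^{5/2})$ |

**Room for improvement.** Eshtehardian et al. (2026, Remark 3) suggest adapting methods that give width about $n^{1.25}$ for other networks. For a fixed standard basis, Theorem 4.1 excludes this for every input distribution when $d\le3$, and for worst-case inputs in every fixed dimension. In case (a) of Theorem 4.4, plain gradient descent already has the optimal worst-case width up to a factor $O(g^2)$.

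**The cost of freezing.** Under the hypotheses of Theorem 4.2 or 4.5, our proofs show that $M$ is a norm. The vectors $(\phi_l(\langle a,\Phi_q\rangle))_q$ then span $\mathbb R^n$, so $n$ neurons with unrestricted outer coefficients fit any labels. The extra width is thus due to the frozen outer layer and its scale. Multiplying the output by $\kappa$ would divide our lower bounds by $\kappa^2$.

**Limitations.** Theorems 4.2 and 4.5 prove existence and give no efficient algorithm. The basis in Theorem 4.4 depends on the parameters and contains repeated functions. We make no optimality claim for vanishing $\sigma$ with $n\le dg$.

## 6 Conclusion

With a frozen outer layer and a fixed tame, separating basis, a two-layer KAN has memorization width between $\tilde\Theta(n^{1+1/d})$ and $\Theta(n^2)$, and both ends occur. Over all normalized bases at non-vanishing initialization, the factor $n^2/\lambda_0^2$ cannot be improved when $\lambda_0$ is small. It remains open whether gradient descent reaches the smaller thresholds $n^{1+1/d}$ and $n/\lambda_0^{5/2}$, and how the first changes when the spline grid grows with $n$.

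## References

- Aschenbrenner, Dolich, Haskell, Macpherson, Starchenko (2016). Vapnik-Chervonenkis density in some theories without the independence property, I. arXiv:1109.5438.
- Bubeck, Eldan, Lee, Mikulincer (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
- Chazelle, Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*
- Du, Zhai, Póczos, Singh (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
- Eshtehardian, Yassaee, Khalaj (2026). On the convergence of two-layer Kolmogorov-Arnold networks with first-layer training.
- Gao, Tan (2025). On the convergence of (stochastic) gradient descent for Kolmogorov-Arnold networks. arXiv:2410.08041.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A*.
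- Jacot, Gabriel, Hongler (2018). Neural tangent kernel. *NeurIPS*.
- Ji, Telgarsky (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292.
- Li (2024). Kolmogorov-Arnold networks are radial basis function networks.
- Liu et al. (2025). KAN: Kolmogorov-Arnold networks. *ICLR*.
- Makovoz (1996). Random approximants and neural networks. *J. Approx. Theory*.
- Matoušek (1999). *Geometric Discrepancy*. Springer.
- Matoušek, Welzl, Wernisch (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica*.
- Montanari, Zhong (2022). The interpolation phase transition in neural networks. arXiv:2007.12826.
- Munteanu, Omlor, Song, Woodruff (2022). Bounding the width of neural networks via coupled initialization. arXiv:2206.12802.
- Oymak, Soltanolkotabi (2020). Towards moderate overparameterization. arXiv:1902.04674.
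- Rudin (1959). Some theorems on Fourier coefficients. *Proc. AMS*.
- Siegel, Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.
- Starr (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica*.
- van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge.
- Wang, Zhou, Liznerski, Kloft (2026). Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov-Arnold networks. arXiv:2601.22409.
- Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*.

## A Tangent Kernels

### A.1 Background on Hermite Expansions

Let $e_q$ be unit vectors and $w\sim\mathcal N(0,I)$. Let $f_q$ have coefficients $c_{qk}$ in the orthonormal Hermite basis. For $G(w)=\sum_qv_qf_q(\langle w,e_q\rangle)$,

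$$\operatorname{Var}G=\sum_{k\ge1}E_k,\qquad\mathbb E\|\nabla G\|^2=\sum_{k\ge1}kE_k,\qquad E_k=\sum_{q,r}v_qv_rc_{qk}c_{rk}\langle e_q,e_r\rangle^k. \tag{2}$$

Each matrix $(\langle e_q,e_r\rangle^k)_{q,r}$ is positive semidefinite. For standard normal $Z$, we have $\mathbb Ef_q'(Z)^2=\sum_k kc_{qk}^2$ and $\mathbb Ef_q''(Z)^2=\sum_k k(k-1)c_{qk}^2$. Such expansions are a standard tool for tangent kernels (see Oymak & Soltanolkotabi, 2020).

### A.2 Proof of Proposition 3.1

Choose a unit vector $v$ with $\sum_qv_q\Phi_q=0$, and put $z_q=\langle a,\Phi_q\rangle$. Then $\nabla F_{v,l}=\sum_qv_q(\phi_l'(z_q)-\phi_l'(0))\Phi_q$. Its squared norm is at most $\sum_qz_q^2\|\Phi_q\|^2$, which has mean at most $n\sigma^2(dg)^2$. Sum over $l$ in (1). $\square$

### A.3 Proof of Proposition 3.2

Let $J=\partial u/\partial\alpha$ and $r_t=u(t)-y$. The bounds on the basis give $\|J\|^2\le ndg^3\le1/\eta$. They also show that $J$ is $\Lambda$-Lipschitz with $\Lambda^2=nd^2g^4/m$. Second and fourth moments of sign sums give

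$$\mathbb E\|r_0\|^2\le2gn,\qquad\mathbb E\|J_0J_0^\top-H^\infty\|_F^2\le3n^2d^2g^4/m.$$

By Markov's inequality, with probability at least $0.9$ we have $\Lambda\|r_0\|\le\lambda_0/100$ and $\sigma_{\min}(J_0)\ge0.95\sqrt{\lambda_0}$. Hence $\sigma_{\min}(J)\ge0.9\sqrt{\lambda_0}$ within distance $R=\sqrt{\lambda_0}/(20\Lambda)$ of $\alpha(0)$.

Suppose $\alpha(t)$ lies in this ball and $0<\|r_t\|\le\|r_0\|$. Put $p_t=\|J_t^\top r_t\|\ge0.9\sqrt{\lambda_0}\|r_t\|$. Taylor's theorem and $\eta\lambda_0\le1$ give

$$\|r_{t+1}\|\le\sqrt{\|r_t\|^2-\eta p_t^2}+\tfrac12\Lambda\eta^2p_t^2\le\|r_t\|-0.49\,\eta p_t^2/\|r_t\|.$$

Thus $\|r_{t+1}\|\le(1-0.39\eta\lambda_0)\|r_t\|$, which implies the claimed rate. Also, the step length $\eta p_t$ is at most $2.3(\|r_t\|-\|r_{t+1}\|)/\sqrt{\lambda_0}$. These lengths sum to at most $2.3\|r_0\|/\sqrt{\lambda_0}<R$, which closes the induction. $\square$

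## B Proof of Theorem 4.1

**Step 1: Known facts.** The real exponential field is o-minimal (Wilkie, 1996). Let $\mathcal S$ be the definable family of sets $\{x:\langle a,\Phi(x)\rangle>\theta\}$. We use three facts.

1. A definable univariate function has finitely many monotone pieces, and members of a definable family meet lines in a uniformly bounded number of intervals (van den Dries, 1998). Since $\phi_l$ and $\phi_l'$ are bounded and definable, $\phi_l',\phi_l''\in L^1(\mathbb R)$.
2. A definable family with $j$ parameters cuts out $O(t^j)$ subsets of any $t$ points (Aschenbrenner et al., 2016, Theorem 1.1). So $\mathcal S$ cuts out $O(n^{dg+1})$ subsets of the inputs. Applied to the dual family, this shows that any $k$ members of $\mathcal S$ produce $O(k^d)$ membership patterns on $\mathbb R^d$.
3. If $d>1$ and any $k$ sets of a set system on $n$ points produce $O(k^d)$ membership patterns, then there are $\lfloor n/2\rfloor$ disjoint pairs of which each set splits $O(n^{1-1/d})$ (Chazelle & Welzl, 1989; Haussler, 1995; see Matoušek, 1999, Chapter 5).

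Fix such a pairing. For collinear inputs, pair consecutive points instead, so that each set splits $O(1)$ pairs by Fact 1.

**Step 2: A test vector.** Put $v_q=(y_q-y_{q'})/2$, where $q'$ is the partner of $q$, and $v_q=0$ if $q$ is unpaired. Then $\sum_qv_q=0$ and $\langle v,y\rangle=\|v\|^2$. With probability $1-e^{-cn}$, we have $\|v\|^2\ge n/3$.

Only split pairs contribute to $\sum_{x_q\in S}v_q$. Their contributions are independent, centered and bounded by $1$. By Hoeffding's inequality and a union bound, with probability at least $1-1/(2n)$,

$$\Delta:=\max_{S\in\mathcal S}\Big|\sum_{x_q\in S}v_q\Big|\le C\sqrt{n^{1-1/d}\log n}.$$

For collinear inputs, $\Delta\le C$ always holds.

**Step 3: Bounding the loss.** We have $\phi_l(z)=\phi_l(-\infty)+\int\phi_l'(\theta)\mathbf 1[z>\theta]\,d\theta$. Hence $|F_{v,l}(a)|\le\|\phi_l'\|_{L^1}\Delta$ for every $a$, and $|\langle v,u\rangle|\le C\sqrt m\,\Delta$. For the stated widths this is at most $n/6\le\|v\|^2/2$. Therefore $\|y-u\|\ge\|v\|/2$ and $\mathcal L\ge n/24$. $\square$

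## C Proof of Lemma 4.3

We combine Brouwer's theorem with the idea of the Shapley-Folkman lemma (Starr, 1969), in which at most $n$ summands are exceptional.

**Step 1: A good event.** For a unit vector $\theta\in\mathbb R^g$, the fourth moment bound gives $\mathbb E\langle\beta_p,\theta\rangle_+\ge1/(2\sqrt3)>0.28$. By symmetrization and contraction, the expected supremum over $\theta$ of the deviation of the empirical mean is at most $4\sqrt{g/m}$. Also, all coordinates of $u^0:=u|_{\alpha=0}$ equal one centered variable of variance $\|\phi(0)\|^2$. So for $m\ge Cg$, with probability at least $0.9$,

$$\sum_p\langle\beta_p,\theta\rangle_+\ge\frac m4\|\theta\|\quad\text{for all }\theta,\qquad\|u^0\|_\infty\le5\|\phi(0)\|.$$

Let $h_p(v)=\sup_a\langle\beta_p,F_v(a)-F_v(0)\rangle$. Then $0\le h_p(v)\le\sqrt g\,M(v)$, and on this event $\sum_ph_p(v)\ge mM(v)/4$.

**Step 2: A continuous choice of weights.** Triangulate the unit sphere of $\mathbb R^n$ with mesh $\epsilon$. Let $t_w(v)$ be the barycentric coordinate of $v$ at the vertex $w$. At most $n$ of these are nonzero. For each $w$ and $p$, choose $a_p^w$ attaining $h_p(w)$ to within $\epsilon$.

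Using a fixed order of the vertices, cut $[0,m]$ into consecutive intervals $I_w(v)$ of lengths $mt_w(v)$. Define the continuous map

$$\alpha_p(v)=\sum_w\big|I_w(v)\cap[p-1,p]\big|\,a_p^w.$$

For all but at most $n$ indices $p$, we have $\alpha_p(v)=a_p^w$ for a vertex $w$ within $\epsilon$ of $v$. Since $\phi$ is bounded, each such neuron attains $h_p(v)$ up to $O(\epsilon)$. Each other neuron falls short by at most $2\sqrt g\,M(v)$. For $m\ge16n\sqrt g$, it follows that

$$\langle v,u(\alpha(v))-u^0\rangle\ge\frac{\sqrt m}8M(v)-O(\epsilon),$$

where the implied constant is independent of $v$ and $\epsilon$.

**Step 3: Exact interpolation.** We have $\langle v,y-u^0\rangle\le(1+5\|\phi(0)\|)WM(v)$, and $M\ge1/W$ on the sphere. If $\sqrt m\ge9(1+5\|\phi(0)\|)W$ and $\epsilon$ is small, then $\langle v,u(\alpha(v))-y\rangle>0$ on the sphere. Extend $\alpha$ to the ball by $\alpha(tv)=t\alpha(v)$. By Brouwer's theorem, a continuous vector field that points outward on the sphere vanishes somewhere in the ball. At that point $u=y$. $\square$

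## D Proof of Theorem 4.2

**Step 1: Angles.** Let $A,B$ be as in Section 2.3. On $I^d$ we have $\|\Phi(x)\|\asymp1$, because $A>0$. Put $e_q=\Phi_q/\|\Phi_q\|$. For any one coordinate, with values $t,t'$ in $x_q,x_r$,

$$c|t-t'|\le|B(t)A(t')-A(t)B(t')|\le C\|\Phi_q\wedge\Phi_r\|.$$

Hence $\sin\angle(e_q,e_r)\ge c\|x_q-x_r\|$.

**Step 2: Isolating one sample.** Fix $z$ with $\phi(z)\ne\phi(0)$. Given $q$, Step 1 lets us choose $a_0$ orthogonal to $\Phi_q$ and to no other $\Phi_r$. Choose $a_1$ with $\langle a_1,\Phi_q\rangle=z$. Since $\phi$ has limits at $\pm\infty$,

$$F_v(ta_0+a_1)-F_v(ta_0)\to v_q(\phi(z)-\phi(0))\quad\text{as }t\to\infty.$$

Thus $\|v\|_\infty\le CM(v)$. Lemma 4.3 with $W=Cn$ proves (a), and also (b) for $d=1$.

**Step 3: High Hermite degrees.** Let $f$ be a nonconstant basis function. For an integer $K\ge2$, put $R=C_1\sqrt K$ and $f_q(z)=f(R\|\Phi_q\|z)$, with $C_1$ large. Since $f',f''\in L^1\cap L^\infty$, a change of variables gives

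$$\sum_kkc_{qk}^2\ge cR,\qquad\sum_kk(k-1)c_{qk}^2\le CR^3.$$

Let $Z,Z'$ be standard normals with correlation $1-1/K$. Their joint density is at most $\sqrt K$, so

$$e^{-1}\sum_{k\le K}kc_{qk}^2\le\sum_kk(1-1/K)^{k-1}c_{qk}^2=\mathbb Ef_q'(Z)f_q'(Z')\le\|f'\|_{L^1}^2\sqrt K.$$

For large $C_1$ this leaves $\sum_{k>K}kc_{qk}^2\ge cR/2$. By Cauchy-Schwarz, $\sum_{k>K}c_{qk}^2\ge c'/R$.

**Step 4: Separated samples.** Let $\delta_q=\min_{r\ne q}\|x_q-x_r\|$. For $0<\rho\le1$, put $S=\{q:\delta_q\ge\rho\}$ and $K=\lceil C\rho^{-2}\log n\rceil$. By Step 1, $|\langle e_q,e_r\rangle|^k\le n^{-2}$ whenever $k>K$, $q\in S$ and $r\ne q$.

By (2), $M(v)^2\ge\sum_{k>K}E_k$. In this sum, the terms with $q,r\notin S$ have a nonnegative total. The diagonal terms in $S$ give at least $c\|v_S\|^2/R$. The remaining terms total at most $\|f\|_\infty^2\|v\|_\infty^2\le CM(v)^2$ in absolute value. Hence

$$\|v_S\|^2\le C\rho^{-1}\sqrt{\log n}\;M(v)^2.$$

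**Step 5: Summing over scales.** Put $q$ in $T_j$ if $j\ge0$ is the least integer with $\delta_q\ge2^{-j}n^{-1/d}$. Then

$$\|v\|_1\le\sum_j\sqrt{|T_j|}\,\|v_{T_j}\|\le Cn^{1/(2d)}(\log n)^{1/4}M(v)\sum_j\sqrt{2^j|T_j|}.$$

For separated inputs, $T_j$ is empty for $j>C$, so the last sum is $O(\sqrt n)$. For i.i.d. inputs, $\mathbb E|T_j|\le Cn2^{-jd}$. When $d\ge2$ the sum therefore has mean $O(\sqrt n)$, and Markov's inequality applies. Lemma 4.3 gives (b). $\square$

## E Proof of Theorem 4.4

Put $\mu=\lambda/(dg^2)$ and $s=\sigma\sqrt{dg}\ge1$, so that $N_\lambda=s/\sqrt\mu$. Let

$$h=C_1/N_\lambda,\qquad N=\min\{n,\lfloor1/h\rfloor\}.$$

The constant $C_1$ is fixed in Step 4, and the constants before that point do not depend on it. The constants of the theorem are chosen afterwards. They ensure $N\ge12$, $Nh\le1$ and $sh=C_1\sqrt\mu\le1$. In case (a), $N=n$. In case (b), $N\asymp N_\lambda$ and $h^2\log n$ is a sufficiently small constant or less.

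**Step 1: A trigonometric polynomial.** For integers $j\in(-N/2,N/2]$, put

$$\kappa_j=\Big\lceil\frac{\sqrt N}{(1+|j|)^2}\Big\rceil,\qquad\omega_j=\pi+\frac{2\pi j}N+2\pi\kappa_j,\qquad P(t)=\sum_j\frac{\varepsilon_j\sin(\omega_jt)}{\sqrt N\,\omega_j}.$$

Here the $\varepsilon_j$ are the first $N$ Rudin-Shapiro signs. They satisfy $|\sum_{j\in J}\varepsilon_je^{\mathrm ij\theta}|\le C\sqrt N$ for all $\theta$ and every block $J$ of consecutive indices (Rudin, 1959).

We claim that $|P|,|P'|,|P''|\le C$. A term with $\kappa_j\ge2$ contributes at most $\omega_j/\sqrt N\le8\pi(1+|j|)^{-2}$ to each, which is summable. The other indices form at most two blocks, on which $\omega_j=3\pi+2\pi j/N$. There the claim follows by Abel summation with the bounded monotone weights $\omega_j^{-1}$, $1$ and $\omega_j$.

The frequencies $\pm\omega_j$ are distinct and differ by multiples of $2\pi/N$. Modulo $2\pi$, the $\omega_j$ are $N$ equally spaced points. Orthogonality and the discrete Parseval identity give, on any interval $T$ of length $N$ and for all $v\in\mathbb C^N$,

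$$\frac1N\int_T\Big|\sum_{i=1}^Nv_iP'(t-i)\Big|^2dt=\frac{\|v\|^2}2,\qquad\frac1N\int_T\Big|\sum_{i=1}^Nv_iP(t-i)\Big|^2dt\le\|v\|^2. \tag{3}$$

**Step 2: Inputs and basis.** We need $B=\lceil n/N\rceil$ vectors $z_b\in\{0,1\}^d$ of a common weight $D\ge d/4$. In case (a), take the all-ones vector. In case (b), take words of length $k_0=O(\log n)$ and weight $k_0/2$ with pairwise overlaps at most $3k_0/8$. These exist by Hoeffding's inequality, choosing one coordinate at random from each of $k_0/2$ pairs. Repeat each coordinate $\lfloor d/k_0\rfloor$ times and pad with zeros.

Put $g_1=\lceil g/2\rceil$, $U=\sqrt{Dg_1}/2$ and $\ell=\sigma U\in[s/6,s]$. Fix a smooth $\chi$ supported in $[-2,3]$ and equal to $1$ on $[-1,2]$. Define $\psi=0$ on $(-\infty,0]$ and

$$\psi(\ell e^\tau)=A\,\chi(\tau)P(\tau/h),\qquad A=c_0\ell^2h^2.$$

Then $|\psi^{(j)}|\le Cc_0(\ell h)^{2-j}\le1$ for $j=0,1,2$, if $c_0$ is small. Let the basis consist of $g_1$ copies of $\tanh z$ and $g-g_1$ copies of $\psi(-z)$. It is normalized.

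With $t_i=e^{-ih}$ for $1\le i\le N$, take the inputs

$$x_{bi}=\operatorname{artanh}(t_i/2)\,z_b\in[0,1]^d.$$

Since $\psi(-z)=0$ for $z\ge0$, we get $\Phi(x_{bi})=Ut_ie_b$. The $e_b$ are unit vectors with $0\le\langle e_b,e_{b'}\rangle\le3/4$ for $b\ne b'$. Delete points from the last ray until $n$ remain. This cannot decrease $\lambda_0$.

**Step 3: The kernel on one ray.** For $v\in\mathbb R^N$, let $R(z)=\sum_iv_i\psi(\ell t_iz)$. It vanishes for $z\le0$, and

$$R(e^\tau)=A\sum_iv_i\,\chi(\tau-ih)P(\tau/h-i).$$

For $\tau\in[0,2]$, all the cutoffs equal $1$. This range contains disjoint intervals of length $Nh$ with total length at least $1$. By (3), for standard normal $Z$,

$$\mathbb ER'(Z)^2\ge c(A/h)^2\|v\|^2. \tag{4}$$

Next write $\chi(\tau-ih)=\int\hat\chi(\theta)e^{\mathrm i\theta\tau}e^{-\mathrm i\theta ih}\,d\theta$, with $\hat\chi\in L^1$. For fixed $\theta$, this only changes the phases of the $v_i$. Since $R(e^\tau)$ is supported in $[-2,4]$, Minkowski's inequality and (3) give

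$$\mathbb ER(Z)^2\le CA^2\|v\|^2. \tag{5}$$

**Step 4: The full kernel.** Let $R_b$ be the function of Step 3 for the part of $v$ on ray $b$. Keeping only the copies of $\psi$ in (1),

$$v^\top H^\infty v\ge\frac g{3\sigma^2}\,\mathbb E\Big\|\nabla_w\sum_bR_b(\langle w,e_b\rangle)\Big\|^2,\qquad w\sim\mathcal N(0,I).$$

In case (a), apply (4). In case (b), the matrix $(\langle e_b,e_{b'}\rangle^k)$ dominates $I/2$ for $k>K=\lceil\log_{4/3}(2n)\rceil$. By (2), the expectation is then at least

$$\tfrac12\sum_b\big(\mathbb ER_b'(Z)^2-K\,\mathbb ER_b(Z)^2\big).$$

This is at least $c(A/h)^2\|v\|^2$ by (4) and (5), because $Kh^2$ is small. In both cases $\lambda_0\ge c_1dg^2s^2h^2=c_1C_1^2\lambda$. Take $C_1=c_1^{-1/2}$. Now $A\le C\mu$ and $h^2\le C\mu$.

**Step 5: A test vector on one ray.** Fix a smooth $\zeta$ with values in $[0,1]$, supported in $[1/4,3/4]$ and equal to $1$ on $[1/3,2/3]$. Put

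$$\tilde\zeta(x)=\frac18\sum_{k=0}^3\binom3k\zeta(x+k/N),\qquad v_i^*=(-1)^i\tilde\zeta(i/N),\qquad Q_l(z)=\sum_iv_i^*\phi_l(t_iz).$$

Then $|v_i^*|\le1$ and $\|v^*\|_1\ge N/4$. We claim that

$$|Q_l(z)|\le C\mu\quad\text{for all }z\in\mathbb R\text{ and all }l. \tag{6}$$

For $\phi_l=\tanh$, let $T(i)=\tanh(ze^{-ih})$. Reindexing gives

$$Q_l(z)=\frac18\sum_i(-1)^i\zeta(i/N)\sum_{k=0}^3(-1)^k\binom3kT(i-k).$$

The inner sum is a third difference. It is $O(h^3)$ uniformly in $z$, because $\tau\mapsto\tanh(e^\tau)$ has a bounded third derivative. Thus $|Q_l|\le CNh^3\le Ch^2$.

For $\phi_l(z)=\psi(-z)$, it suffices to take $z=-\ell e^\tau$. The function $Y(x)=\tilde\zeta(x)\chi(\tau-xNh)$ is supported in $[0,1]$, and its derivatives up to order four are uniformly bounded. Four summations by parts give

$$\Big|\sum_iY(i/N)e^{-2\pi\mathrm i\,ij/N}\Big|\le CN(1+|j|)^{-4}\qquad(|j|\le N/2).$$

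Since $(-1)^ie^{-\mathrm i\omega_ji}=e^{-2\pi\mathrm i\,ij/N}$ and $\omega_j\ge\sqrt N(1+|j|)^{-2}$,

$$|Q_l(z)|\le CA\sum_j\frac{N(1+|j|)^{-4}}{\sqrt N\,\omega_j}\le CA\sum_j(1+|j|)^{-2}\le CA.$$

This proves (6).

**Step 6: Combining the rays.** On each complete ray, put $v_{bi}=\gamma_bv_i^*$ and $y_{bi}=\gamma_b(-1)^i$, with signs $\gamma_b$ to be chosen. On an incomplete ray, put $v=0$ and $y=1$. Then $\langle v,y\rangle\ge n/8$, $\|v\|^2\le n$ and

$$F_{v,l}(a)=\sum_{b\text{ complete}}\gamma_bQ_l(U\langle a,e_b\rangle).$$

Let $\Gamma=\sup_{a,l}|F_{v,l}(a)|$. In case (a), (6) gives $\Gamma\le C\mu$.

In case (b), each of the two distinct functions $Q_l$ has total variation at most $CN(1+A/h)\le Cn^3\mu$. Here we used $1/\mu\le N_\lambda^2\le Cn^2$. So $Q_l$ is uniformly within $\mu/n$ of a step function with $O(n^4)$ steps, bounded by $C\mu$. The $e_b$ span at most $k_0$ dimensions, and $O(n^5)$ hyperplanes in that space have $n^{O(k_0)}$ faces. The step functions therefore produce only $n^{O(k_0)}$ different vectors indexed by $b$. Hoeffding's inequality and a union bound give signs $\gamma_b$ with

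$$\Gamma\le C\mu\sqrt{Bk_0\log n}\le C\mu\sqrt{n/N}\,\log n.$$

**Step 7: Bounding the loss.** For every $\alpha$,

$$|\langle v,u\rangle|\le\frac\Gamma{\sqrt m}\sum_p\Big(\Big|\sum_{l\le g_1}\beta_{pl}\Big|+\Big|\sum_{l>g_1}\beta_{pl}\Big|\Big).$$

The right side has mean at most $\Gamma\sqrt{2mg}$, so it is at most $15\Gamma\sqrt{mg}$ with probability at least $0.9$. If $m\le n^2/(240^2g\Gamma^2)$, then $\langle v,y-u\rangle\ge n/16$, and hence $\mathcal L\ge n/512$. Substituting the bounds on $\Gamma$ and $1/(g\mu^2)=d^2g^3/\lambda^2$ gives both values of $m_0$. $\square$

## F Proof of Theorem 4.5

Keep the notation $\mu,s$ of Appendix E, and put $\xi_q=\Phi_q/\sqrt{dg}$. The diagonal entries of $H^\infty$ show that $\mu\le\|\xi_q\|^2\le1$. In particular $N_\lambda\ge1$. Let $e_q=\xi_q/\|\xi_q\|$.

**Step 1: Few features lie near a line.** Apply (1) to the difference of two coordinate vectors. Since $|\phi_l'|,|\phi_l''|\le1$,

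$$2\lambda\le2g(1+s^2)\|\Phi_q-\Phi_r\|^2.$$

As $s\ge1$, this gives $\|\xi_q-\xi_r\|\ge1/(2N_\lambda)$.

Call $r$ a neighbor of $q$ if $\sin\angle(e_q,e_r)\le1/(8N_\lambda)$. The projections of the neighbors' features onto $e_q$ lie in $[-1,1]$ and are $1/(4N_\lambda)$-separated. So $q$ has at most $9N_\lambda$ neighbors, including itself. For every other $r$, we have $|\langle e_q,e_r\rangle|^k\le1/n$ once $k>K=\lceil128N_\lambda^2\log n\rceil$. Bounding row sums gives

$$\big\|(\langle e_q,e_r\rangle^k)_{q,r}\big\|\le10N_\lambda\qquad(k>K). \tag{7}$$

**Step 2: Slope forces amplitude.** Fix a unit vector $v$. Apply (2) with $f_q(z)=\phi_l(s\|\xi_q\|z)$, and let $\bar E_k$ be the average of $E_k$ over $l$. Put $V=\sum_{k\ge1}\bar E_k$. Then $M(v)^2\ge gV$, and (1) gives $\sum_kk\bar E_k\ge\mu s^2$.

Since $\sum_kk(k-1)c_{qk}^2\le s^4$, inequality (7) gives $\sum_{k>K}k^2\bar E_k\le20N_\lambda s^4$. Splitting at $K$ and using Cauchy-Schwarz,

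$$\mu s^2\le KV+s^2\sqrt{20N_\lambda V}.$$

Because $s^2/N_\lambda^2=\mu$, this yields $V\ge c\mu^2/(N_\lambda+\log n)$. The same argument with $K=1$, and the trivial bound $n$ in place of (7), yields $V\ge c\mu^2/n$.

**Step 3: Conclusion.** For all $v$,

$$\|v\|_1^2\le n\|v\|^2\le\frac{Cn\min\{n,\ N_\lambda+\log n\}}{g\mu^2}\,M(v)^2.$$

The theorem follows from Lemma 4.3, since $\phi(0)=0$ and $1/(g\mu^2)=d^2g^3/\lambda^2$. $\square$
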